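# What Can Be Learned by Group Shuffling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the group shuffle model of Abouei and Canonne, users are split into groups of size $m$, each with its own shuffler. For $m=1$ this is the local model, whose learning power is that of statistical queries. We prove the corresponding theorem for every $m$. When unlabeled examples are available, interactive protocols with polynomially many groups of size $m$ learn exactly what can be learned from polynomially many $m$-wise statistical queries. Our simulation applies even if every group has a trusted curator. Its cost is polynomial in the number of users and independent of the data domain, whereas the standard argument loses a factor $e^{\varepsilon m}$.

Without unlabeled examples such a simulation is impossible. For pure privacy, we show that the overhead of using $N$-wise queries is then $\exp(\Theta(\varepsilon^2m^2/N))$, up to factors polynomial in the transcript length. Finally, we answer a question of Abouei and Canonne: when the number of messages is limited, giving each group its own randomizer can reduce the number of users exponentially.

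## 1 Introduction

Organizations that want to learn from their combined data often cannot agree on a party that all of them trust. Abouei and Canonne [1] proposed the *group shuffle model* for this situation. There are $k$ groups of $m$ users, and messages are anonymized only within a group. They show that the squared error of binary summation grows linearly with $k$. They leave open when a shuffle protocol can be converted into a group shuffle protocol, and whether it helps to give different groups different randomizers.

Both ends of the model are understood. A single shuffler can implement any central mechanism, by a theorem of Bitansky, Erabelli, Garg and Ishai [2]. Groups of size one give the local model, which Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith [15] showed to be polynomially equivalent to the statistical query (SQ) model of Kearns [16]. We ask what can be learned in between. The same question arises in cross-silo federated learning, where each silo protects its own records [17].

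A natural candidate is the model of $m$-wise statistical queries [3, 10], in which the learner estimates expectations of functions of $m$ examples. Feldman and Ghazi [10] relate it to protocols that hide an entire $m$-tuple of records. A group, however, only has to hide *one record at a time*, and so it can reveal a number of bits linear in $m$. Treating the group as a single user costs a factor $e^{\varepsilon m}$, which is polynomial only for groups of logarithmic size. Known reductions from privacy to perfect generalization [4, 11] avoid this factor, but square the number of examples.

We prove three results.

- **A characterization for every group size** (Theorems 2 and 3). Every private protocol with groups of size $m$ can be simulated using polynomially many $m$-wise queries and unlabeled examples. Conversely, groups of size $m$ can answer such queries.
- **A tight bound without unlabeled examples** (Theorem 5). Here squaring the group size is necessary, up to a logarithmic factor.
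- **An exponential gain from group-specific randomizers** (Theorem 7). This answers the last question of [1].

The simulation draws on a hybrid argument in the style of Cheu and Ullman [7], on the idea of considering all labelings of an unlabeled tuple [3], and on the gradient iteration used by Feldman [9]. The main new step finds a useful labeling among exponentially many with only polynomially many queries.

**Organization.** Section 2 defines the models. Section 3 relates them to statistical queries, and Section 4 treats parities. Section 5 lists what remains open. Proofs are in the appendices.

## 2 The model

There are $n=km$ users, each holding a record from a finite set $\mathcal X$. Message sets are finite. Unless stated otherwise, $0<\varepsilon\le1$. We write $\mathrm{TV}$ for total variation distance.

In a *group shuffle protocol* [1], every user applies the same randomizer $\mathcal R$ to their record and a public random string. The analyzer receives the multiset of messages of each group. These multisets must be $(\varepsilon,\delta)$-differentially private for every value of the public string. We also consider *group-specific* randomizers, and *sequential* protocols, where the randomizer of a group may depend on the outputs of earlier groups. In all variants, the members of a group use the same randomizer.

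Our simulations hold in a stronger model.

**Definition 1** (Curated protocol). *Each group has a curator who sees its $m$ records and has private coins. The transcript starts with a public random string. For a finite number of steps, a curator determined by the transcript appends a message. The protocol is $(\varepsilon,\delta)$-private if the transcript is $(\varepsilon,\delta)$-differentially private with respect to changing one record.*

Every variant above is a curated protocol. If $x^j$ denotes the records of group $j$, independence of the private coins gives

$$\Pr[\text{transcript}=\tau\mid x]=\prod_{j=1}^k p_j(\tau\mid x^j) \tag{1}$$

for some nonnegative functions $p_j$.

Conversely, a shuffler can replace a curator. We need a version of [2]'s result in which users have no identities and the communication stays polynomial. Garblings are recalled in Appendix A.

**Lemma 1.** *Let $F$ be an $\varepsilon$-differentially private mechanism on $\mathcal X^m$ with finite range, and let $\delta>0$. There is a single randomizer whose shuffled output on $m$ users is $(\varepsilon,\delta)$-private and has the following property, up to error $\delta$ in total variation. With a probability of at least $1/2$ that does not depend on the data, the analyzer obtains $F$ of the records in random order, and otherwise it obtains $\bot$.*

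*If $F$ is private under a change of all $m$ records, so is the shuffled output. The number of messages is polynomial in $m$, $\log(1/\delta)$ and the size of a garbling of $F$.*

From now on, records are drawn independently from an unknown distribution $D$. In supervised learning $\mathcal X=\mathcal Z\times\{\pm1\}$, and an *unlabeled example* is a draw from the marginal of $D$ on $\mathcal Z$. We make no assumption on the labels.

**Definition 2** ($m$-wise queries). *An $m$-wise query is a function $\phi:\mathcal X^m\to[-1,1]$. An algorithm of* cost *$Q$ asks at most $Q$ queries, possibly adaptively, and receives for each an arbitrary value within $1/Q$ of $\mathbb E_{D^m}\phi$. It* simulates *a protocol with error $\beta$ if, for every $D$ and every valid way of answering, its output is within total variation distance $\beta$ of the transcript.*

We do not restrict running time.

## 3 Relation to statistical queries

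**With unlabeled examples.** The following is our main result.

**Theorem 2.** *Let $\varepsilon>0$ be arbitrary and $\beta\in(0,1)$. Every $(\varepsilon,\delta)$-private curated protocol on $\mathcal Z\times\{\pm1\}$ with groups of size $m$ can be simulated with error $\beta+n\delta$ using $m$-wise queries and unlabeled examples. The cost and the number of unlabeled examples are $\mathrm{poly}(n,e^\varepsilon,1/\beta)$.*

The bound does not depend on $|\mathcal Z|$, the number of rounds or the length of the messages. If the marginal is known, the simulator generates the unlabeled examples itself.

*Proof idea.* We maintain a rule $h$ for labeling examples. If the protocol behaves differently on true labels and on labels from $h$, privacy yields a bounded random function that correlates with the error of $h$. This function depends on $m-1$ labeled examples, which the simulator cannot see. However, a suitable average of such functions can be evaluated at any point by one $m$-wise query, and is close to a member of an explicit class of size $2^{\mathrm{poly}(n)}$. Polynomially many evaluations identify such a member, which we use to improve $h$. □

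The converse follows from Lemma 1 and randomized response.

**Theorem 3.** *For any $\delta>0$, an $m$-wise SQ algorithm of cost $Q$ can be run, with failure probability $\beta$, by a sequential group shuffle protocol with $O(Q^3\log(2Q/\beta)/\varepsilon^2)$ groups of size $m$. The protocol is $(\varepsilon,\delta)$-private even under a change of all the records of one group. If the queries are nonadaptive, one round and a common randomizer suffice.*

**Corollary 4.** *Fix $\varepsilon$. Consider supervised learning problems with size parameter $d$, a group size $m\le\mathrm{poly}(d)$, and $\mathrm{poly}(d)$ public unlabeled examples. Up to an arbitrarily small constant loss in success probability, the same problems are solved by:*

1. *$(\varepsilon,o(1/n))$-private curated protocols with $\mathrm{poly}(d)$ groups of size $m$;*
2. *$m$-wise SQ algorithms of cost $\mathrm{poly}(d)$;*
3. *sequential group shuffle protocols with $\mathrm{poly}(d)$ groups of size $m$ that are $(\varepsilon,o(1/n))$-private for entire groups.*

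Thus, in this setting, a shuffle protocol can be replaced by polynomially many groups of size $m$ precisely when its task has an $m$-wise SQ algorithm of polynomial cost. Moreover, protecting whole groups costs only polynomially more groups than protecting individuals, with no increase in group size.

**Without unlabeled examples.** Here the answer changes, and we determine the tradeoff.

**Theorem 5.** *There is a constant $c>0$ such that the following hold.*

*(a) For every $N\ge m$, an $(\varepsilon,0)$-private curated protocol whose curators send $L$ bits in total can be simulated with error $\beta$ by $N$-wise queries alone, at cost $\mathrm{poly}(L/\beta)\exp(2\varepsilon^2m^2/N)$.*

*(b) If $m\le N\le c\varepsilon^2m^2$, there is a classification problem on which a one-round $(\varepsilon,0)$-private curated protocol with $k=O(m^2)$ and $L=O(m^3)$ has expected error at most $1/100$. Every algorithm that uses $N$-wise queries alone and has expected error at most $1/4$ costs at least $\exp(c\varepsilon^2m^2/N)$.*

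Part (a) adapts the concentration argument behind [8, 4, 11]. Part (b) shows that it is optimal: a simulation of cost $\mathrm{poly}(m)$ needs $N=\Omega(\varepsilon^2m^2/\log m)$. By Lemma 1, the problem in (b) is also solved with $O(m^2)$ groups in the original model of [1].

## 4 The example of parities

For $s,a\in\mathbb F_2^d$, let $\chi_s(a)=(-1)^{\langle s,a\rangle}$. In the *noisy parity* problem, $a$ is uniform, its label has mean $\alpha\chi_s(a)$ for some $\alpha\in(0,1]$, and the goal is to find $s$ with probability $2/3$. Theorem 2 locates a threshold in the group size.

**Corollary 6.** *Let $0<\delta\le1/(10n)$. If $m\le d/(2\alpha^2)$, every $(\varepsilon,\delta)$-private curated protocol for noisy parity needs $n\ge2^{\Omega(d)}$. For some $m=O(d/\alpha^2)$, a group shuffle protocol with $\mathrm{poly}(d/\varepsilon)$ groups succeeds.*

So polynomially many groups succeed only when each has, up to a constant factor, enough data to solve the problem alone without privacy.

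We turn to group-specific randomizers. In the *block parity* problem, an example consists of uniform $a^1,\dots,a^B\in\mathbb F_2^d$ and the label $\chi_s(a^J)$, where $s\ne0$. The goal is to find $(J,s)$ with probability $2/3$.

**Theorem 7.** *Let $\delta=2^{-d}$ and $d\ge3$.*

*(a) With group-specific randomizers, block parity has a one-round $(\varepsilon,\delta)$-private protocol with $m=2d$ and $k=O(Bd\log(Bd)/\varepsilon^2)$. Each user sends $\mathrm{poly}(d)$ messages, independently of $B$.*

*(b) With a common randomizer that sends at most $t$ messages, of any length, every $(\varepsilon,\delta)$-private protocol with $4000\,tm^5\le B$ needs $n=\Omega(2^{d/6})$ users.*

If $B$ is a large enough polynomial in $d$, the parameters of (a) satisfy the condition in (b). With the same group size and message budget, the number of users is therefore polynomial in one model and exponential in the other.

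*Proof idea.* Few messages carry little information about a typical block. The joint effect of many users on that block is then tiny. The joint effect of a few users is bounded by privacy, and so cannot correlate with most parities. □

## 5 Discussion and future work

We have characterized interactive learning with groups of any size when unlabeled examples are available, and found the cost of doing without them. Three questions remain open.

- Theorem 2 asks adaptive queries. The one-round model of [1] thus lies between nonadaptive and adaptive $m$-wise queries. Is it equivalent to the former?
- The records in Theorem 5(b) have length exponential in $m$. If the cost may depend polynomially on $\log|\mathcal X|$, do $O(m)$-wise queries suffice without unlabeled examples?
- For which protocols can the simulation be made computationally efficient?

# Appendices

## A Proof of Lemma 1

We use three known results.

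1. **Garbling [13].** Every function $F$ on bit strings has a *garbling*: jointly random strings $(K_{e,0},K_{e,1})$, one pair for each input bit $e$, such that $(K_{e,x_e})_e$ determines $F(x)$ and has a distribution that depends only on $F(x)$. Functions in $\oplus\mathsf L$ have garblings of polynomial size.
2. **Split and mix [14].** Suppose each of $m$ users splits an element of a finite abelian group $\mathbb G$ into $O(\log|\mathbb G|+\log m+\lambda)$ random additive shares. Then the shuffled shares can be simulated from the total, with error $2^{-\lambda}$.
3. **Oblivious transfer [2].** There are randomized maps $E_1(b_0,b_1)$ and $E_2(c)$ from bits into an abelian group of size $2^{\mathrm{poly}(\lambda)}$, such that $E_1+E_2$ determines $b_c$ and can be simulated from $b_c$. Both hold with error $2^{-\lambda}$.

In the third result we may take the group to be $\mathbb F_p^{\mathrm{poly}(\lambda)}$ for a prime $2^\lambda\le p\le2^{\mathrm{poly}(\lambda)}$. Indeed, let both parties split their encodings into $t$ shares, name the shares by elements of a large enough field $\mathbb F_p$, and output the first $2t$ power sums. By Newton's identities, the total is equivalent to the multiset of shares.

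Combining garbling with oblivious transfer follows [12, 2]. What we add is a way to assign roles to users who all run the same program.

*Proof.* If $m=1$, the user sends $F$ of their record. Let $m\ge2$. We regard the coins of $F$ as a finitely valued input, sampled by the user in position 1. This user garbles $F$ and appends the strings for their own input to both strings of one input bit of position 2. It remains to deliver, by bitwise oblivious transfer, the strings selected by positions $2,\dots,m$.

Each user picks a uniform *identifier* in $[m^2]$ and a uniform *tag* $y\in\mathbb F_p^*$, and sends this pair as a message. Each user also prepares a garbling as though they had position 1.

There is a *slot* for each triple $(i,i',\rho)$ with $1\le i<i'\le m^2$ and $2\le\rho\le m$. The slot divides the identifiers into five intervals, with quotas that sum to $m$:

| Interval | $[1,i)$ | $\{i\}$ | $(i,i')$ | $\{i'\}$ | $(i',m^2]$ |
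|---|---|---|---|---|---|
| Quota | $0$ | $1$ | $\rho-2$ | $1$ | $m-\rho$ |

The slot holds a *payload* vector over $\mathbb F_p$. A user with identifier $i$ adds fresh encodings $E_1$ of their strings for position $\rho$. A user with identifier $i'$ adds fresh encodings $E_2$ of the bits of their record.

In addition, for each payload coordinate, every user draws a fresh uniform $w\in\mathbb F_p$ and adds it to that coordinate. If the user's interval has quota $q$, they also add $(yw,\dots,y^qw)$ to $q$ auxiliary coordinates reserved for that interval and that payload coordinate. All coordinates are summed by split and mix.

The tags are distinct except with probability $m^2/(p-1)$, so assume they are. Call a slot *exact* if every interval contains exactly its quota of users.

If a slot is not exact, some interval with quota $q$ contains at least $q+1$ users. By the Vandermonde determinant, their contribution $(\sum w,\sum yw,\dots,\sum y^qw)$ is uniform. The payload is therefore uniform and independent of everything else. The auxiliary coordinates never depend on the records.

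If a slot is exact, its auxiliary coordinates determine every $w$. The analyzer then recovers the encodings' sum for one sender and one receiver. The sender is the unique user with the smallest identifier, and the receiver has rank $\rho$. Each $\rho$ has at most one exact slot. Each has exactly one if the identifiers are distinct, which happens with probability at least $1/2$. Otherwise the analyzer outputs $\bot$.

Condition on the identifiers and tags, and order the records by them. Up to the errors above, the view can be simulated from a subset of the selected strings of one garbling, and hence from one output of $F$. The total error is $2^{-\lambda}$ times a polynomial in $\lambda$, $m$ and the garbling size. Choosing $\lambda$ to make it at most $\delta/(1+e^\varepsilon)$ proves the lemma. □

## B Proofs for statistical queries

### B.1 Proof of Theorem 2

Let $\mu$ be the marginal of $D$ and let $f(z)=\mathbb E[\ell\mid z]$, where $\ell$ is the label. Inner products and norms are with respect to $\mu$. For $h:\mathcal Z\to[-1,1]$, let $D_h$ have marginal $\mu$ and conditional label mean $h$, so that $D=D_f$. Let $P_h$ be the law of the transcript on records from $D_h$. For a known $h$, the simulator can sample from $P_h$ using $n$ unlabeled examples.

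**Lemma 8.** *Given the protocol and $h$, one can define a map $G$ and a random seed $\omega$, generated from coins and at most $n$ unlabeled examples, with the following property. For an independent $S\sim D^{m-1}$, the function $g=G(S,\omega):\mathcal Z\to[-1,1]$ satisfies*

$$\mathrm{TV}(P_f,P_h)\le\frac{ne^\varepsilon}{4}\sqrt{V}+n\delta,\qquad\text{where } V=\mathbb E\langle f-h,g\rangle^2 .$$

*Proof.* We first reduce to a single group. Let $P^j$ be the law of the transcript when group $j$ draws from $D$ and all other groups draw from $D_h$. On the support of $P_h$, put $\rho_j=P^j/P_h$. By (1), $P_f/P_h=\prod_j\rho_j$ there. Since $(1-\prod_j\rho_j)_+\le\sum_j(1-\rho_j)_+$,

$$\mathrm{TV}(P_f,P_h)=\mathbb E_{P_h}\Big(1-\prod_j\rho_j\Big)_+\le\sum_{j=1}^k\mathrm{TV}(P^j,P_h). \tag{2}$$

Next choose a uniform user $i$. Give the earlier members of that user's group records from $S$, and give all remaining users except $i$ records from $D_h$. Let $M(\tau\mid x)$ be the law of the transcript with these records fixed, when user $i$ holds $x$. Write $M(D)$ for its average over $x\sim D$. Replacing the records of each group one at a time in (2), and using convexity,

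$$\mathrm{TV}(P_f,P_h)\le n\,\mathbb E\,\mathrm{TV}\big(M(D),M(D_h)\big). \tag{3}$$

Fix any record $x^\circ$. For $\tau$ in the support of $M(\cdot\mid x^\circ)$, let

$$q_\tau(x)=\min\Big\{\frac{M(\tau\mid x)}{M(\tau\mid x^\circ)},\,e^\varepsilon\Big\},\qquad g_\tau(z)=e^{-\varepsilon}\big(q_\tau(z,1)-q_\tau(z,-1)\big).$$

By privacy, $M(\cdot\mid x)$ is the sum of the measure $\tau\mapsto q_\tau(x)M(\tau\mid x^\circ)$ and a nonnegative measure of mass at most $\delta$. Also $\mathbb E_Dq_\tau-\mathbb E_{D_h}q_\tau=\frac{e^\varepsilon}{2}\langle f-h,g_\tau\rangle$. Therefore

$$\mathrm{TV}\big(M(D),M(D_h)\big)\le\frac{e^\varepsilon}{4}\,\mathbb E_{\tau\sim M(\cdot\mid x^\circ)}|\langle f-h,g_\tau\rangle|+\delta .$$

Let $\omega$ consist of $i$, the records drawn from $D_h$, and the coins used to sample $\tau$. Set $G(S,\omega)=g_\tau$. The lemma follows from (3) and Cauchy–Schwarz. □

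The next lemma removes the dependence on the labeled examples $S$.

**Lemma 9.** *Let $\gamma,\zeta\in(0,1)$. With $m$-wise queries of cost $\mathrm{poly}(n,1/\gamma,1/\zeta)$ and as many unlabeled examples, one can find an explicit $v:\mathcal Z\to[-2,2]$ such that $|\langle f-h,v\rangle-V|\le14\gamma$ with probability at least $1-\zeta$.*

*Proof.* Define

$$u_\omega=\mathbb E_S\big[\langle f-h,G(S,\omega)\rangle\,G(S,\omega)\big],\qquad u=\mathbb E_\omega u_\omega .$$

These functions take values in $[-2,2]$, and $\langle f-h,u\rangle=V$. Draw $r=\lceil16/(\zeta\gamma^2)\rceil$ independent seeds $\omega_1,\dots,\omega_r$, and let $\bar u=\frac1r\sum_au_{\omega_a}$. Then $\mathbb E\|\bar u-u\|_2^2\le4/r$.

*Evaluating $\bar u$.* For any fixed $z$, the value $\bar u(z)$ is the expectation of

$$\frac1r\sum_{a=1}^r\big(\ell'-h(z')\big)\,G(S,\omega_a)(z')\,G(S,\omega_a)(z)$$

over $(S,(z',\ell'))\sim D^m$. After scaling by $1/2$, this is an $m$-wise query.

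*A class that approximates $u$.* Draw independent unlabeled tuples $Z_1,\dots,Z_r\sim\mu^{m-1}$. Let $\mathcal V$ consist of all functions

$$\frac2r\sum_{a=1}^r\sigma_a\,G\big((Z_a,L_a),\omega_a\big),\qquad\sigma_a\in\{\pm1\},\quad L_a\in\{\pm1\}^{m-1}.$$

The simulator knows this class, and $|\mathcal V|\le2^{mr}$.

For the analysis only, draw each $L_a$ from the true conditional law of the labels. Then draw $\sigma_a$ with mean $\frac12\langle f-h,G((Z_a,L_a),\omega_a)\rangle$. The resulting $v^*\in\mathcal V$ is an average of $r$ independent functions, each bounded by $2$ and with mean $u$. So $\mathbb E\|v^*-u\|_2^2\le4/r$. By Markov's inequality, with probability at least $1-\zeta/2$, both $\bar u$ and $v^*$ are within $\gamma$ of $u$ in $L_2$, and hence in $L_1$.

*Selecting a member.* Draw $O((mr+\log(1/\zeta))/\gamma^2)$ fresh unlabeled points, and query $\bar u$ at each to accuracy $\gamma$. Output the $v\in\mathcal V$ with the least mean absolute deviation from the answers.

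By Hoeffding's inequality and a union bound, with probability at least $1-\zeta/2$, the empirical mean of $|v'-\bar u|$ is within $\gamma$ of $\|v'-\bar u\|_1$ for every $v'\in\mathcal V$. This event does not involve the answers. When both events hold,

$$\|v-\bar u\|_1\le\|v^*-\bar u\|_1+4\gamma\le6\gamma .$$

Thus $\|v-u\|_1\le7\gamma$, and the claim follows because $|f-h|\le2$. □

*Proof of Theorem 2.* Let $\gamma=\beta^2/(5n^2e^{2\varepsilon})$ and $\zeta=\beta\gamma^2/10$. Start with $h=0$ and repeat the following steps.

1. Obtain $v$ from Lemma 9, using fresh randomness.
2. Query $\langle f-h,v\rangle=\mathbb E_D[(\ell-h(z))v(z)]$ to accuracy $\gamma$.
3. If the answer is at most $2\gamma$, output a fresh sample of $P_h$ and stop. Otherwise replace $h$ by $h+\gamma v/4$, clipped pointwise to $[-1,1]$.

At an update, $\langle f-h,v\rangle\ge\gamma$. Clipping cannot increase the distance to $f$, so $\|f-h\|_2^2$ drops by at least $\gamma^2/2-\gamma^2/4=\gamma^2/4$. It starts at most $1$, so there are at most $5/\gamma^2$ iterations. All calls to Lemma 9 therefore succeed with probability at least $1-\beta/2$.

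In that case $V\le17\gamma$ when we stop. By Lemma 8, $\mathrm{TV}(P_f,P_h)\le\beta/2+n\delta$. The total error is at most $\beta+n\delta$. □

### B.2 Proofs of Theorem 3 and Corollary 4

For a query $\phi$, let $F(S)\in\{\pm1\}$ have mean $\tanh(\varepsilon/2)\,\phi(S)$. This is $\varepsilon$-private under any change of $S$. Implement it by Lemma 1, with error parameter at most $\min\{\delta,\beta/(2k)\}$. By Hoeffding's inequality, $O(Q^2\log(2Q/\beta)/\varepsilon^2)$ fresh groups answer the query to within $1/Q$, except with probability $\beta/(2Q)$. Each group speaks once, so the protocol is private.

For nonadaptive queries, let $F$ choose one of them uniformly and output its index along with the bit. By a Chernoff bound, each query is chosen often enough. This proves Theorem 3.

In Corollary 4, item 1 implies item 2 by Theorem 2, applied after conditioning on the public examples. Item 2 implies item 3 by Theorem 3, and item 3 is a special case of item 1. □

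### B.3 Proof of Theorem 5(a)

Sample the public string, then generate the transcript one bit at a time. For a reachable prefix $\tau$, let $p_j(\tau\mid x^j)$ be the product of the conditional probabilities of group $j$'s bits. Let $Z_j(\tau)=\mathbb E_{D^m}\,p_j(\tau\mid\cdot)$. If group $j$ speaks next, its bit is $b$ with probability $Z_j(\tau b)/Z_j(\tau)$. By privacy, changing one record changes $p_j$ by a factor of at most $e^\varepsilon$.

Given $N$ records, let $Y(\tau)$ be the average of $p_j(\tau\mid\cdot)$ over ordered $m$-tuples of distinct indices. Then $\mathbb EY=Z_j$. Change one record to obtain $Y'$, and write

$$Y=(1-\tfrac mN)Y_0+\tfrac mNY_1,\qquad Y'=(1-\tfrac mN)Y_0+\tfrac mNY_1',$$

according to whether the tuple uses that record. We have $Y_1\le e^\varepsilon Y_1'$. If $N>m$, replacing the record by a random unused one also gives $Y_1\le e^\varepsilon Y_0$. Hence $Y\le(1+(e^\varepsilon-1)m/N)\,Y'$, and this also holds when $N=m$.

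So $\log Y$ has bounded differences $2\varepsilon m/N$. McDiarmid's moment bound and Jensen's inequality give

$$\mathbb EY^2\le\Gamma Z_j^2,\qquad\Gamma=\exp(2\varepsilon^2m^2/N).$$

Maintain an estimate $\hat Z_j$ within a factor $2$ of $Z_j(\tau)$, initially $1$. Let $\eta>0$ be small and $\Lambda=2\Gamma\hat Z_j/\eta$. For $b=0,1$, query $\min\{Y(\tau b)/\Lambda,1\}$ to accuracy $\eta^2/(4\Gamma)$, and multiply the answer by $\Lambda$. Truncation loses at most $\mathbb EY(\tau b)^2/\Lambda\le\eta Z_j(\tau)$. We thus obtain $Z_j(\tau b)$ to within $2\eta Z_j(\tau)$.

Sample $b$ in proportion to the positive parts of the two estimates, and keep its estimate as the new $\hat Z_j$. The sampled bit has error $O(\eta)$. The invariant persists unless $Z_j(\tau b)<4\eta Z_j(\tau)$, which has probability $O(\eta)$. Taking $\eta=\Theta(\beta/L)$ completes the proof. □

### B.4 Proof of Theorem 5(b)

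Set

$$\lambda=\tanh(\varepsilon/4),\qquad\alpha=\frac{\lambda m}{8N},\qquad A=(1+\lambda\alpha)^m,$$

$$K=\lfloor A/100\rfloor,\qquad k=\lceil100/\alpha^2\rceil,\qquad B=100\cdot2^mk^2 .$$

Then $A\ge\exp(\lambda^2m^2/(16N))$. If $c$ is small, $A\ge100$ and $K\ge A/200$.

An example has a uniform label $\ell$ and $B$ blocks of $K$ features $z_{w,i}\in\{\pm1\}$, independent given $\ell$. Block $w$ has an unknown parameter $\theta_w=(i_w,\sigma_w)\in[K]\times\{\pm1\}$. Its feature $i_w$ has conditional mean $\alpha\sigma_w\ell$, and its other features are uniform.

**The protocol.** Each group runs the exponential mechanism [18]. It outputs $(w,i,\sigma)$ with probability proportional to the product of $1+\lambda\sigma\ell z_{w,i}$ over its records. One record changes each weight by a factor of at most $e^{\varepsilon/2}$, so this is $\varepsilon$-private. The classifier is the majority of the $k$ votes $\sigma z_{w,i}$. We have $k=O(m^2)$, and each output has $O(m)$ bits.

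Call an output *good* if $(i,\sigma)=\theta_w$. The $B$ good weights are independent, lie in $[0,2^m]$, and have mean $A$. By Chebyshev's inequality, their sum is at least $BA/2$ except with probability $4\cdot2^m/B\le1/25$. The other weights have expected sum at most $2KB\le BA/50$. So an output is good with probability at least $1-2/25>0.9$.

By symmetry, the selected block is uniform. Except with probability $1/200+e^{-0.045k}$, the $k$ selected blocks are distinct and at least $3k/4$ outputs are good. On a fresh example, the votes multiplied by $\ell$ are then independent, with total mean at least $k\alpha/2$. The majority errs with probability at most $e^{-k\alpha^2/8}$. The expected error is below $1/100$.

**The lower bound.** We use the tensorization of maximal correlation [19]. Suppose that the pairs $(\theta_w,O_w)$ are independent, and that $\mathrm{Var}\,\mathbb E[\psi(O_w)\mid\theta_w]\le\rho^2\,\mathrm{Var}\,\psi(O_w)$ for all $w$ and $\psi$. Then the same inequality holds for the pair $(\theta,O)$ of full vectors.

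Take $\theta$ uniform. Let $O_w\in\{\pm1\}^{K\times N}$ consist of the values $\ell z_{w,i}$ in $N$ examples. The labels are independent of $(\theta,O)$, so we can average them out of any query. Let $U$ be uniform on $\{\pm1\}^{K\times N}$. Given $\theta_w=(i,\sigma)$, the density of $O_w$ with respect to $U$ is

$$H_{i,\sigma}(o)=\prod_{e=1}^N(1+\alpha\sigma o_{i,e}).$$

For fixed $\sigma$, the functions $H_{i,\sigma}-1$ have mean zero, are orthogonal, and have squared norm at most $(1+\alpha^2)^N$. Bessel's inequality gives

$$\mathrm{Var}\,\mathbb E[\psi(O_w)\mid\theta_w]\le\frac{(1+\alpha^2)^N}{K}\,\mathrm{Var}_U\psi .$$

By the AM–GM inequality, $(H_{i,1}+H_{i,-1})/2\ge(1-\alpha^2)^{N/2}$ pointwise. Hence $\mathrm{Var}_U\psi\le(1-\alpha^2)^{-N/2}\,\mathrm{Var}\,\psi(O_w)$. We may therefore take

$$\rho^2=e^{2\alpha^2N}/K\le200\exp\big(-\lambda^2m^2/(32N)\big).$$

Fix the coins of an algorithm of cost $Q$, and answer each query by its expectation averaged over $\theta$. By Chebyshev's inequality, all these answers are valid except with probability $Q^3\rho^2$ over $\theta$. The classifier they produce does not depend on $\theta$. Its average error is exactly $1/2$, because averaging over the signs $\sigma_w$ makes the features independent of the label.

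The algorithm's expected error is thus at least $1/2-Q^3\rho^2$. Error $1/4$ requires $Q^3\ge1/(4\rho^2)$. Since $\lambda\ge\varepsilon/5$, the claim follows for small enough $c$. □

## C Proofs for parities

### C.1 Proof of Corollary 6

Under secret $s$, the density of $m$ examples with respect to the uniform distribution is $H_s=\prod_i(1+\alpha\ell_i\chi_s(a_i))$. The functions $H_s-1$ are orthogonal, with squared norms at most $(1+\alpha^2)^m\le e^{d/2}$.

Answer every query as under the uniform distribution. By Bessel's inequality, for an algorithm of cost $Q$ these answers are valid for all but a fraction $Q^3e^{d/2}2^{-d}$ of the secrets. Constant success probability therefore requires $Q\ge2^{\Omega(d)}$. The marginal is known, so Theorem 2 with $\beta=1/10$ gives $n\ge2^{\Omega(d)}$.

For the upper bound, with $m=O(d/\alpha^2)$ examples the empirically best parity is $s$ with probability $0.9$. Query its $d$ bits and apply Theorem 3. □

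### C.2 Proof of Theorem 7(a)

Assign $O(\log(Bd)/\varepsilon^2)$ groups to each pair $(j,e)\in[B]\times[d]$. Such a group applies randomized response to the bit

> "some $s'$ with $s'_e=1$ is consistent with all $m$ examples on block $j$".

If $j\ne J$, the labels are uniform and independent of block $j$, so the bit is $0$ except with probability $2^{d-m}$. If $j=J$, then $s$ is the only consistent parity except with probability $2^{d-m}$. As $m=2d$, majority votes recover $(J,s)$.

Solvability of linear systems over $\mathbb F_2$ is in $\oplus\mathsf L$ [5], and the bit depends on only $O(d^2)$ input bits. Lemma 1 thus implements each group's mechanism with $\mathrm{poly}(d)$ messages per user. We use error parameter $\delta/100$. Even when $\varepsilon$ is very small, this error does not affect the vote: in the construction of Lemma 1 the analyzer decodes the transferred strings, and it suffices that decoding errors occur with probability at most $\varepsilon/100$. This holds with error parameter $\min\{\delta,\varepsilon\}/100$, and the number of messages remains $\mathrm{poly}(d)$ for any fixed $\varepsilon$. □

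### C.3 Proof of Theorem 7(b)

We recall the following result.

**Theorem 10** ([6, Lemma 1.8]). *Suppose $\mathcal R$ sends at most $t$ messages and is $(\varepsilon,\delta)$-shuffle private for $m$ users. Let $\kappa=\varepsilon+t(1+\ln m)$. Then there is a distribution $\nu$ such that $\Pr[\mathcal R(x)\in E]\le e^\kappa\nu(E)+\delta$ for all $x$ and $E$.*

*Proof of Theorem 7(b).* We may assume $32m^2\le2^d$, since otherwise $n\ge m$ already gives the claim. Fix the public string. Let $U$ be the uniform distribution on labeled examples. Let $D_{j,s}$ be the distribution for $J=j$ and secret $s$, which has density $1+\ell\chi_s(a^j)$ with respect to $U$.

**One user.** Move the excess mass in Theorem 10 onto $\nu$. This gives a randomizer $\mathcal R'$ with $\mathrm{TV}(\mathcal R(x),\mathcal R'(x))\le\delta$ and $\mathcal R'(x)\le(e^\kappa+1)\nu$ for every $x$. Under $U$ the blocks are independent given $\ell$. So the mutual informations $I_j=I(a^j;\mathcal R'(x)\mid\ell)$ satisfy

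$$\sum_jI_j\le I(x;\mathcal R'(x))\le\kappa+1\le3tm .$$

At least nine tenths of the blocks have $I_j\le30tm/B$. Fix such a block $j$, and let $\Delta_s=\mathcal R(D_{j,s})-\mathcal R(U)$. For $s\ne0$, the function $\chi_s(a^j)$ has mean zero given $\ell$. Hence, by Pinsker's inequality,

$$\|\Delta_s\|_1\le\mathbb E\big\|\mathcal R'(\cdot\mid a^j,\ell)-\mathcal R'(\cdot\mid\ell)\big\|_1+4\delta\le\sqrt{2I_j}+4\delta\le\frac1{4m^2}.$$

**One group.** Let $P_s$ and $P_0$ be the laws of a group's shuffled output under $D_{j,s}$ and $U$. Expanding $(\mathcal R(U)+\Delta_s)^{\otimes m}$ and shuffling gives $P_s-P_0=\sum_{\emptyset\ne T\subseteq[m]}E_{T,s}$, where

$$E_{T,s}=\mathbb E_{x_T\sim U^T}\Big[\prod_{i\in T}\ell_i\chi_s(a_i^j)\;P(\cdot\mid x_T)\Big].$$

Here $P(\cdot\mid x_T)$ is the output law when the users in $T$ hold $x_T$ and the others draw from $U$. Let $r\ge0$ be the largest integer with $(4m)^r\le2^{d/6}$.

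For large sets we use $\|E_{T,s}\|_1\le\|\Delta_s\|_1^{|T|}$, which gives

$$\sum_{|T|>r}\|E_{T,s}\|_1\le\sum_{i>r}(4m)^{-i}\le2\cdot2^{-d/6}.$$

For $|T|\le r$ we use group privacy. It writes $P(y\mid x_T)$ as $q(x_T,y)P_0(y)$ with $0\le q\le e^r$, plus a nonnegative measure of mass at most $re^r\delta$. The functions $\prod_{i\in T}\ell_i\chi_s(a_i^j)$ are orthonormal as $s$ varies. Applying Bessel's inequality for each $y$, and averaging over uniform $s\ne0$,

$$\mathbb E_s\|E_{T,s}\|_1\le\frac{e^r}{\sqrt{2^d-1}}+re^r\delta\le(r+2)e^r2^{-d/2}.$$

There are at most $(2m)^r$ such sets. Together they contribute at most $2(4m)^{2r}2^{-d/2}\le2\cdot2^{-d/6}$. Hence $\mathbb E_s\mathrm{TV}(P_s,P_0)\le2\cdot2^{-d/6}$.

**All groups.** The groups are independent and use the same randomizer, so the same nine tenths of the blocks satisfy this bound for all of them. For uniform $(J,s)$, the success probability is therefore at most

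$$\frac1{10}+2k\,2^{-d/6}+\frac1{2^d-1}.$$

This holds for every public string. Success probability $2/3$ thus requires $k=\Omega(2^{d/6})$. □
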